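\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Rate of Active Learning with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Shekhar, Ghavamzadeh and Javidi, which bounds the excess risk of their active learning algorithm for classification with a fixed cost of abstention by $\tilde{\mathcal O}(n^{-\beta(1+\alpha_0)/(2\beta+a)})$, for every $a$ above the near-threshold dimension. We charge each label a power of the size of its cell. The total charge is $\mathcal O(\log n)$, and dividing by $n$ gives the rate, with no need to locate the depth that the algorithm reaches. The proof applies to the original algorithm in the \emph{membership-query}, \emph{pool-based} and \emph{stream-based} models. In the last two there is an extra term for discarded cells, which the original paper mentions but leaves out of its statement; we show that it cannot be dropped in general. We also give a direct proof of the matching lower bound.
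\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study a learner that chooses where to spend a budget of $n$ binary labels, and then returns a classifier that may answer $0$, answer $1$, or abstain at a known cost $\lambda<1/2$. The best action changes only where the regression function crosses $\lambda$ or $1-\lambda$, so labels are most useful near these two level sets. \citet{sgj}, henceforth SGJ, made this quantitative. Their main theorem (Theorem~1 of their paper) gives a rate of convergence governed by the dimension of the region near the level sets, and their Theorem~2 shows that the rate is nearly optimal in the worst case. Our purpose is to simplify the proofs.\footnote{All numbering and comparisons refer to the arXiv text of June 2019. We have not consulted the later journal version.}

\textbf{Prior Work:} The optimal rule with abstention is due to \citet{chow}, and \citet{hw} analyzed passive plug-in rules under a margin condition. Without abstention, \citet{minsker} and \citet{lck} obtained minimax rates for active learning of a H\"older regression function. \citet{bcg} bounded the cost of approximating a level set from noiseless queries by a sum of packing numbers down to a cutoff depth. The proof of SGJ also turns on a cutoff, in the manner of \citet{munos}: it bounds the labels spent down to each depth, solves for the depth at which the budget runs out, and converts that depth into an estimation error.

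We borrow a different idea from the Gaussian process literature. There, the last confidence width is bounded by an average over all rounds, and the sum of squared widths is bounded by an information gain \citep{srinivas,gotovos}. The closest work is \citet{sj}, who use this averaging for a tree-based algorithm, but rely on counting in the style of \citet{munos} for their dimension-dependent bound. In our proof, a convergent series indexed by cells takes the place of the information gain. Describing a dimension by the convergence of such a series is classical; see, e.g., \citet{bishop}. Our lower bound combines bump functions as in \citet{at} with Assouad's method, applied to adaptive sampling as in \citet{acd}.

\textbf{Contributions:} We reduce the analysis of the algorithm of SGJ to one chain of inequalities, \eqref{eq:charge} below, which yields their rate in an explicit form (Section~\ref{sec:algorithm}). We prove their lower bound without a comparison inequality, a packing of the hypercube, or a Fano-type theorem (Section~\ref{sec:lower}). In Section~\ref{sec:discussion} we compare the proofs, and show that two clarifications of the original statement are necessary. No lemma of SGJ is assumed. The outside tools are the Azuma--Hoeffding inequality and, for the lower bound, three textbook properties of the KL divergence.

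\section{Preliminaries}
\label{sec:preliminaries}

Let $\X=[0,1]^D$ carry the Euclidean norm. A pair $(X,Y)\in\X\times\{0,1\}$ has marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. The actions are $0$, $1$ and $\Delta$ (abstain). For a fixed $\lambda\in(0,1/2)$ and $q\in\mathbb R$, put
\[
\ell_0(q)=q,\qquad \ell_1(q)=1-q,\qquad \ell_\Delta(q)=\lambda .
\]
The risk of a classifier $g$ is $R_\lambda(g)=\E\,\ell_{g(X)}(\eta(X))$. The smallest of the three losses is $\ell_0$ for $q\le\lambda$, $\ell_\Delta$ for $\lambda\le q\le1-\lambda$, and $\ell_1$ for $q\ge1-\lambda$. Taking the best action at $q=\eta(x)$ defines the Bayes classifier $g^*_\lambda$. We call $\lambda$ and $1-\lambda$ the \emph{thresholds}, and write
\[
m(x)=\min\{|\eta(x)-\lambda|,\ |\eta(x)-(1-\lambda)|\}\le 1 .
\]

\paragraph{Active learning models:} A label requested at $x$ is Bernoulli$(\eta(x))$, conditionally on the past. In the \emph{membership-query} model, $x$ is arbitrary. In the \emph{pool-based} model, it is a not yet labelled member of a pool of $M_n$ independent draws from $P_X$. In the \emph{stream-based} model, such draws arrive one at a time, and each is either labelled or passed over.

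\subsection{Definitions and Assumptions}

\begin{definition}
\label{def:tree}
A \emph{tree of partitions} is an infinite binary tree of cells, with root $\X$, in which every cell is the disjoint union of its two children. Each cell $Q$ has a center $x_Q\in Q$. For some $0<v_2\le1\le v_1$ and $\rho\in(0,1)$, the cells of depth $h$ have diameter at most $v_1\rho^h$, and their centers are at least $v_2\rho^h$ apart.
\end{definition}

Repeatedly halving a longest side gives such a tree with the parameters chosen by SGJ, namely $\rho=2^{-1/D}$, $v_1=2\sqrt D$ and $v_2=1/2$.\footnote{Their abstract definition bounds the radius of a cell by $v_1\rho^h$, but their algorithm uses $L(v_1\rho^h)^\beta$ as a bound on the variation of $\eta$ over the cell. We therefore bound the diameter. If only the radius is known, double $v_1$.}

\begin{definition}
\label{def:dimension}
Let $M(S,r)$ be the largest number of points of $S$ at mutual distance at least $r$. Given $c>0$ and the exponent $\beta$ of (H\"O) below, the \emph{near-threshold dimension} $\tilde D$ is the infimum of the $b\ge0$ such that
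\[
\sup_{0<r\le1}\ r^{b}\,M\big(\{x: m(x)\le cr^\beta\},\,r\big)<\infty .
\]
\end{definition}

\begin{remark}
\label{rem:dimension}
The value of $\tilde D$ does not depend on $c$. Indeed, for $c'>c$ and $r'=(c'/c)^{1/\beta}r$ we have $c'r^\beta=c(r')^\beta$, and comparing volumes gives $M(S,r)\le(1+2r'/r)^DM(S,r')$. Radii with $r'>1$ affect only the constant. Since $\{m\le cr^\beta\}$ is a union of two sets, one for each threshold, $\tilde D$ is the maximum of two dimensions that appears in Remark~2 of SGJ.
\end{remark}

\paragraph{Assumptions:} We use the same two assumptions as SGJ.
\begin{description}
\item[(MA)] For some $C_0>0$ and $\alpha_0\ge0$, both thresholds $\gamma$ satisfy $P_X(|\eta(X)-\gamma|\le t)\le C_0t^{\alpha_0}$ for $0<t\le1$.
\item[(H\"O)] For some $L>0$ and $\beta\in(0,1]$, we have $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ on $\X$.
\end{description}
For a cell $Q$ of depth $h$ we write $V_Q=L(v_1\rho^h)^\beta$, and we let $V_0=Lv_1^\beta$ be the value at the root. By (H\"O), $\eta$ varies by at most $V_Q$ on $Q$.

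\section{Active Learning Algorithm}
\label{sec:algorithm}

We first recall Algorithm~1 of SGJ, and then state the bound on its excess risk. The proofs are in Appendix~\ref{app:upper}.

\paragraph{Outline of Algorithm~1.} The algorithm grows a finite subtree. A leaf $Q$ stores the number $n_Q$ of labels obtained in rounds in which $Q$ was selected, their mean $\hat\eta_Q$, and an interval $I_Q=[l_Q,u_Q]$ meant to contain $\eta(Q)$. A leaf is \emph{unclassified} if it has not been discarded and $I_Q$ contains a threshold. The confidence radius in round $t$ is
\[
e_t(k)=\sqrt{2\log(2\pi^2t^3n/3)/k},\qquad e_t(0)=\infty .
\]

\paragraph{Steps of Algorithm~1.} At the start, the only leaf is the root, with interval $\mathbb R$. Round $t=1,2,\dots$ runs as follows.
\begin{enumerate}[leftmargin=*]
\item For each leaf with $n_Q\ge1$, intersect $I_Q$ with the interval of center $\hat\eta_Q$ and radius $e_t(n_Q)+V_Q$.
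\item Select an unclassified leaf $Q$ whose interval is longest.
\item \emph{Refine} if $e_t(n_Q)<V_Q$: replace $Q$ by its children, which inherit $I_Q$ and start with no labels. Otherwise \emph{request a label} in $Q$. The request fails, and $Q$ is permanently \emph{discarded}, if the pool has no unlabelled point left in $Q$, or if $N_n$ successive points of the stream miss $Q$.
\end{enumerate}
The algorithm stops at the $n$th label, or when no leaf is unclassified. Its output $\hat g$ equals $1$ on the union $\tilde\X_n$ of the discarded cells. On any other leaf, $\hat g$ is $1$ if $u_Q>1-\lambda$; failing that, it is $0$ if $l_Q<\lambda$; and otherwise it is $\Delta$.

\begin{remark}
\label{rem:cap}
As in the analysis of SGJ, each point is classified by the leaf containing it. As in their pseudo-code, the depth is not capped. By \eqref{eq:radius} below, a refinement requires $V_Q^2>2\log(6n)/n$, so the cap $\log n/(2\beta\log(1/\rho))$ of their Algorithm~3 would change nothing for large $n$. The cap $\log n$ used in the proof of their Lemma~1 can be too small; see Proposition~\ref{prop:necessary}.
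\end{remark}

Nothing is discarded in the membership-query model. For the other two models, fix $s\ge1$ and suppose that
\begin{equation}
\label{eq:unlabelled}
M_n\ge2n^{2+s},\qquad N_n\ge2n^{1+s}\log n .
\end{equation}
The choice of SGJ is $s=1$.

\begin{lemma}
\label{lem:discard}
Under \eqref{eq:unlabelled}, $\pr\big(P_X(\tilde\X_n)>n^{-s}\big)\le1/n$ for all $n\ge n_0(s)$.
\end{lemma}

The geometry of $\eta$ enters the bound through a single series. Let $K=\max\{4\rho^{-\beta},1/V_0\}$, call a cell $Q$ of the infinite tree \emph{near} if $m(x_Q)\le KV_Q$, and set
\[
Z_a=\sum_{Q\text{ near}}V_Q^{a/\beta},\qquad \Lambda_n=2\log(18\pi^2n^4).
\]
The series depends neither on $n$ nor on the data, and \emph{it converges for every $a>\tilde D$}. To see this, pick $b\in(\tilde D,a)$ and apply Definition~\ref{def:dimension} with $r=v_2\rho^h$ and $c=KL(v_1/v_2)^\beta$. There are $\mathcal O(\rho^{-hb})$ near cells of depth $h$, and each contributes $V_0^{a/\beta}\rho^{ha}$.

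\begin{theorem}[Theorem~1 of SGJ]
\label{thm:upper}
Assume (MA) and (H\"O). With probability at least $1-2/n$, simultaneously for all $a>\tilde D$,
\begin{equation}
\label{eq:main}
R_\lambda(\hat g)-R_\lambda(g^*_\lambda)\le
4C_0K^{1+\alpha_0}\left(\frac{(\Lambda_n+V_0^2)Z_a}{n}\right)^{\frac{\beta(1+\alpha_0)}{2\beta+a}}+\delta_n .
\end{equation}
In the membership-query model this holds for every $n$, with $\delta_n=0$. In the other two models it holds under \eqref{eq:unlabelled} for $n\ge n_0(s)$, with $\delta_n=n^{-s}$.
\end{theorem}

The first term is $\mathcal O\big((\log n/n)^{\beta(1+\alpha_0)/(2\beta+a)}\big)$, the rate of SGJ. For $s=1$, the term $\delta_n$ is the extra cost $1/n$ that they announce just before their theorem. The first term absorbs $\delta_n$ whenever its exponent is at most $s$, which is always so if $s\ge(1+\alpha_0)/2$.

\section{Lower Bound}
\label{sec:lower}

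Let $\mathcal P$ be the class of distributions satisfying (MA) and (H\"O) with given parameters, and let $c_*=\min\{L/2,\ \lambda/4,\ 1/2-\lambda\}$.

\begin{theorem}[Theorem~2 of SGJ]
\label{thm:lower}
Let $C_0\ge(2/c_*)^{\alpha_0}$. In each of the three models, the output $\hat g$ of any learner that uses at most $n$ labels satisfies
\[
\sup_{\mathcal P}\ \E\big[R_\lambda(\hat g)-R_\lambda(g^*_\lambda)\big]\ \ge\ \frac14\Big(\frac{c_*}8\Big)^{1+\alpha_0}n^{-\beta(1+\alpha_0)/(2\beta+D)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The statement of SGJ leaves $C_0$ unspecified; some condition is needed, since $\mathcal P$ is empty for $C_0<1$. Their argument assumes $D\ge2$, $L\ge3$ and $\alpha_0>0$, and ours needs none of these.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the Original Proofs.} Like SGJ, we use the validity of the intervals, the greedy selection, the two local consequences of the refinement rule, and a packing bound. The difference lies in how these are combined. A cell takes about $V_Q^{-2}\log n$ labels at most, so if each of its labels is charged $V_Q^{2+a/\beta}$, the whole run costs $\mathcal O(Z_a\log n)$. This removes the budget equation for the critical depth, the argument that this depth is reached, and the transfer of the estimate from that moment to the end of the run (Lemma~5 of SGJ). We then bound the excess risk pointwise. This removes the decomposition into intersections of decision regions, and with it the requirement that $n$ be large enough to separate the thresholds (their Lemma~6).

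For the lower bound, SGJ build a family around four corners of the cube. They then apply the Gilbert--Varshamov bound, a divergence estimate of \citet{minsker}, a Fano-type theorem, and a comparison inequality (their Lemma~2). We perturb $\eta$ around one threshold and put $P_X$ on the tips of the bumps. The excess risk is then bounded below by a count of wrong answers, and none of these steps is needed.

\paragraph{Necessity of the Two Clarifications.} The printed statement of Theorem~1 of SGJ has no term $\delta_n$ and does not specify the depth cap. The next result, proved in Appendix~\ref{app:discussion}, shows that both points matter.

\begin{proposition}
\label{prop:necessary}
In each of the following cases, the bound $\tilde{\mathcal O}(n^{-\beta(1+\alpha_0)/(2\beta+a)})$ fails for some $a>\tilde D$ and some fixed distribution satisfying (MA) and (H\"O):
\textbf{(i)} in the pool-based and stream-based models with $M_n=\mathcal O(n^3)$ and $N_n=\mathcal O(n^2\log n)$;
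\textbf{(ii)} in any model, if cells deeper than $\log n$ may not be refined.
\end{proposition}

\section{Conclusions and Future Work}

The fixed-cost rate of SGJ follows from a weighted count of the labels, and its near-optimality from an average of two-point tests. We have not treated their further results on bounded-rate abstention and unknown smoothness. Those algorithms are built on the same template, so it is natural to ask whether the same count shortens their analysis.

\appendix

\section{Proofs from Section~\ref{sec:algorithm}}
\label{app:upper}

A cell needs a label of its own before it can be refined, so there are at most $n-1$ refinements. Hence there are at most $n$ leaves and fewer than $2n$ cells, all of depth less than $n$. Each round refines, labels or discards, so $t\le3n$. For all $k\ge1$ this gives
\begin{equation}
\label{eq:radius}
2\log(6n)\le k\,e_t(k)^2\le\Lambda_n .
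\end{equation}

\subsection{Proof of Lemma~\ref{lem:discard}}

Call a cell \emph{heavy} if its $P_X$ mass exceeds $\theta=n^{-1-s}$. Since there are at most $n$ leaves, it suffices to show that, with probability at least $1-1/n$, no heavy cell is discarded.

\paragraph{Stream-based model.} Given the past, a request in a heavy cell fails with probability at most $(1-\theta)^{N_n}\le n^{-2}$. The first such failure must be among the first $n$ requests in heavy cells, because $n$ successes end the run. A union bound gives $1/n$.

\paragraph{Pool-based model.} All pool points in a discarded cell have been labelled, so it holds at most $n$ of them. If $B$ is the number of pool points in a fixed heavy cell, Markov's inequality gives
\[
\pr(B\le n)\le2^n\,\E\,2^{-B}\le2^n(1-\theta/2)^{M_n}\le(2/e)^n .
\]
There are at most $n/\theta=n^{2+s}$ heavy cells of depth less than $n$, and $n^{2+s}(2/e)^n\le1/n$ for large $n$. \qed

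\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Omega$ be the event that $l_Q<\eta(x)<u_Q$ at all times, for all leaves $Q$ and all $x\in Q$.

\begin{lemma}
\label{lem:valid}
$\pr(\Omega)\ge1-1/n$.
\end{lemma}

\begin{proof}
Let $S_{j,k}$ be the sum of $Y-\eta(X)$ over the first $k$ labelled pairs $(X,Y)$ of the $j$th cell created, with missing terms counted as zero. This is a martingale in $k$, and given the past and the queried point, each increment lies in an interval of length one. For such a martingale, the Azuma--Hoeffding inequality states that $\pr(|S_{j,k}|\ge y)\le2e^{-2y^2/k}$. So, outside an event of probability $4n^2(6n)^{-4}\le1/n$, we have $|S_{j,k}|<\sqrt{2k\log(6n)}\le k\,e_t(k)$ for all $j\le2n$, $k\le n$ and $t$. As $\eta$ varies by at most $V_Q$ on $Q$, it follows that $|\hat\eta_Q-\eta(x)|<e_t(n_Q)+V_Q$ for $x\in Q$. Intersecting intervals and passing them to children preserve the strict inclusion.
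\end{proof}

Let $w$ be the maximum of $\min\{1,|I_Q|\}$ over the leaves that are unclassified at the end, with $w=0$ if there are none. The next lemma is the core of the proof.

\begin{lemma}
\label{lem:charge}
Let $a>\tilde D$ and $p=2+a/\beta$. On $\Omega$, we have $n\,w^p\le K^p(\Lambda_n+V_0^2)Z_a$.
\end{lemma}

\begin{proof}
Whenever a cell $Q$ is selected, its current interval $I$ satisfies
\begin{equation}
\label{eq:local}
\max\{w,\ m(x_Q)\}\ \stackrel{\text{(a)}}{\le}\ \min\{1,|I|\}\ \stackrel{\text{(b)}}{\le}\ KV_Q .
\end{equation}
\textbf{(a)} The interval $I$ contains both $\eta(x_Q)$ and a threshold, which bounds $m(x_Q)$. If $Q'$ is unclassified at the end, then the current leaf containing $Q'$ is unclassified too, since intervals only shrink. That leaf competes with $Q$ in Step~2, so $|I_{Q'}|\le|I|$.\\
\textbf{(b)} For the root, $KV_0\ge1$. Any other $Q$ inherited an interval of length at most $4\rho^{-\beta}V_Q$, by Steps~1 and~3 of the round in which its parent was refined.

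We may assume $w>0$, so that all $n$ labels were used. Summing over the cells that received labels, with $n_Q$ denoting the final counts,
\begin{equation}
\label{eq:charge}
n\,w^p=\sum_Qn_Qw^p
\ \stackrel{\text{(c)}}{\le}\ K^p\sum_Q\big(n_QV_Q^2\big)V_Q^{a/\beta}
\ \stackrel{\text{(d)}}{\le}\ K^p(\Lambda_n+V_0^2)\,Z_a .
\end{equation}
\textbf{(c)} By \eqref{eq:local}, $w\le KV_Q$.\\
\textbf{(d)} By \eqref{eq:local}, every cell in the sum is near. Its last label was requested when $V_Q\le e_t(n_Q-1)$, so $(n_Q-1)V_Q^2\le\Lambda_n$ by \eqref{eq:radius}.
\end{proof}

It remains to pass from $w$ to the risk, by the usual margin argument for plug-in rules \citep{hw,at}. Work on $\Omega$, and let $x$ lie in a final leaf $Q$ that was not discarded. The action $\hat g(x)$ is optimal at some $q\in I_Q$: in the three cases of its definition, take $q>1-\lambda$, $q<\lambda$ and $q=\eta(x)$, respectively.

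If $I_Q$ contains no threshold, the optimal action is constant on $I_Q$, and the excess loss at $x$ is zero. Otherwise $Q$ is unclassified, and $I_Q$ contains $q$, $\eta(x)$ and a threshold. Then $m(x)\le|I_Q|$, and the excess loss is at most $2|I_Q|$ because the losses are $1$-Lipschitz. Both quantities are also at most $1$. In either case the excess loss at $x$ is at most $2w\,\mathbf 1\{m(x)\le w\}$, and (MA) gives
\[
R_\lambda(\hat g)-R_\lambda(g^*_\lambda)\le4C_0w^{1+\alpha_0}+P_X(\tilde\X_n).
\]
Since $1/p=\beta/(2\beta+a)$, Lemmas~\ref{lem:discard}, \ref{lem:valid} and~\ref{lem:charge} now yield \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{Define the regression functions.} Let $k=\lceil n^{1/(2\beta+D)}\rceil$ and $J=k^D$. Cut $[1/2,1]^D$ into $J$ equal cubes with centers $z_1,\dots,z_J$, and put $r_j=1/(4k)$ for $j\ge1$. Also put $z_0=0$ and $r_0=1/2$. The open balls $B_j=B(z_j,r_j)$ are disjoint. For $\sigma\in\{-1,1\}^J$, with $\sigma_0=1$, define
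\[
\eta_\sigma(x)=\lambda+c_*\sum_{j=0}^J\sigma_j\big(r_j^\beta-\|x-z_j\|^\beta\big)_+ .
\]
Each bump is $(c_*,\beta)$-H\"older, and two points lie in at most two of the balls. So (H\"O) holds, because $2c_*\le L$. Moreover, $\lambda/2\le\eta_\sigma\le1/2$.

\paragraph{Define the marginal.} We have $m(z_j)=\epsilon:=c_*(4k)^{-\beta}$ for $j\ge1$, and $m(z_0)\ge c_*/2$. Let $P_X$ give mass $\epsilon^{\alpha_0}/J$ to each of $z_1,\dots,z_J$, and the rest to $z_0$. Then $P_X(m\le t)\le t^{\alpha_0}$ for $t<c_*/2$, while $C_0t^{\alpha_0}\ge1$ for $t\ge c_*/2$. So (MA) holds. For $j\ge1$, the Bayes action at $z_j$ is $0$ if $\sigma_j=-1$ and $\Delta$ if $\sigma_j=1$. Any other action costs at least $\epsilon$ more.

\paragraph{Average over the signs.} We bound the mean excess risk for a uniformly random $\sigma$. Neither the unlabelled data nor the learner's randomness depends on $\sigma$. We may therefore fix both, including any randomness in the actions $\hat g(z_j)$. The learner is then a function of the label sequence, whose law we denote by $\pr_\sigma$.

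Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed, and let $T_j$ be the number of queries in $B_j$. The functions $\eta_\sigma$ and $\eta_{\sigma^j}$ agree outside $B_j$, and differ by at most $2\epsilon$ inside it. By the chain rule, the KL divergence of two sequences is the expected sum of the conditional divergences of their terms. Together with $\KL(\mathrm{Ber}(q),\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$, this gives
\[
\KL(\pr_\sigma,\pr_{\sigma^j})\le(16\epsilon^2/\lambda)\,\E_\sigma T_j .
\]
Let $p_j(\sigma)$ be the probability under $\pr_\sigma$ that $\hat g(z_j)$ is not the Bayes action. The Bayes actions at $z_j$ differ for $\sigma$ and $\sigma^j$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$ (see \citealp[\S~2.4]{tsybakov}, for this and the preceding bound on $\KL$) therefore yields
\[
p_j(\sigma)+p_j(\sigma^j)\ge1-\mathrm{TV}(\pr_\sigma,\pr_{\sigma^j})\ge1-\sqrt{(8\epsilon^2/\lambda)\,\E_\sigma T_j}.
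\]
Let $\bar p$ be the average of $p_j(\sigma)$ over $\sigma$ and $1\le j\le J$. Then
\[
2\bar p\ \stackrel{\text{(a)}}{\ge}\ 1-\sqrt{\frac{8\epsilon^2n}{\lambda J}}\ \stackrel{\text{(b)}}{\ge}\ 1-\sqrt{\frac{8c_*^2}{\lambda}}\ \stackrel{\text{(c)}}{\ge}\ \frac12 .
\]
Here \textbf{(a)} uses Jensen's inequality and $\sum_jT_j\le n$, \textbf{(b)} uses $k^{2\beta+D}\ge n$, and \textbf{(c)} uses $c_*\le\lambda/4$ and $\lambda<1/2$. The mean excess risk is thus at least $\epsilon\cdot\epsilon^{\alpha_0}\bar p\ge\epsilon^{1+\alpha_0}/4$. Finally, $k\le2n^{1/(2\beta+D)}$ gives $\epsilon\ge(c_*/8)\,n^{-\beta/(2\beta+D)}$. \qed

\section{Details from Section~\ref{sec:discussion}}
\label{app:discussion}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Use the tree obtained by halving. Let $\kappa=1/2-\lambda$ and $\eta(x)=\lambda+\kappa x_1$, and let $P_X(x_1\le b)=b^{\alpha_0}$ for $b\in[0,1]$, where $\alpha_0\ge1$. Then (H\"O) holds with $L=\beta=1$, (MA) holds with $C_0=\kappa^{-\alpha_0}$, and $\tilde D=D-1$. We take $a=D$.

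On $\Omega$, a leaf that meets the face $\{x_1=0\}$ has $l_Q<\lambda$. So $\hat g$ does not abstain on that leaf, and its excess loss there is at least $\kappa x_1$. If such leaves cover the slab $\{x_1<b\}$, integration shows that the excess risk is at least $\kappa b^{1+\alpha_0}/2$.

\textbf{(i)} Take $D=1$ and $\alpha_0=20$. The algorithm makes at most $2n$ requests, so for large $n$ it sees at most $n^4$ draws from $P_X$. With probability at least $1-1/n$, none lies in $[0,n^{-1/4}]$, a set of mass $n^{-5}$. No cell inside this set is then labelled or refined, so we may take $b=n^{-1/4}/2$. With probability at least $1-2/n$, the excess risk is at least a constant times $n^{-21/4}$, whereas the bound in question is $\tilde{\mathcal O}(n^{-7})$.

\textbf{(ii)} Take $D=5$ and $\alpha_0=1$. Every leaf has depth at most $1+\log n$, so we may take $b=n^{-(\log2)/5}/4$. On $\Omega$, the excess risk is at least a constant times $n^{-(2\log2)/5}$. The bound in question is $\tilde{\mathcal O}(n^{-2/7})$, and $(2\log2)/5<0.28<2/7$.
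\end{proof}

\end{document}
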